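# Hidden Players in the UNIVERSE: The Exact Cost of Unobserved Confounding for SHAP over Rashomon Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Rashomon sets have been proposed as a way to bound variable importance (VI) when some features are never recorded. The UNIVERSE framework does this for the true conditional mean function, and lists global SHAP among its metrics. However, unobserved features are themselves players in the SHAP game. We show that the UNIVERSE interval can therefore collapse to a single wrong value, and we determine how much wider a valid interval must be. With $m$ unobserved features, the lower endpoint must be divided by $2m+1$ and the upper endpoint multiplied by an explicit constant $\Lambda_m\sim\sqrt{\pi m/2}$. Both factors are exact, even for independent features and complete Rashomon sets of decision trees. When the reported importance is $e^{-R}$, the upper factor has sharp order $\min\{R,\sqrt{R\log(1+m/R)}\}$. For SHAP computed under the product of the marginals, the corrected interval holds under arbitrary confounding, with no assumption on VI drift.

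## 1 INTRODUCTION

An analyst who reports the importance of a variable would like the report to survive the discovery of further variables. Donnelly, Katta, Borgonovo and Rudin (2026) introduced UNIVERSE for this purpose. Fixing the unobserved features $U$ at a value $u$ turns the true regression function $g^*(x,u)$ into a *conditional submodel* $f_u(x)$. A large enough Rashomon set contains every $f_u$. Their Theorem 3 states that the range of importance over this set, widened for sampling error and distribution shift, covers the importance for $g^*$. Their Appendix D includes mean absolute SHAP in the theorem's scope.

Table 1 shows that the conclusion fails for SHAP. The model class consists of all depth-two trees, the features are independent, and the sensitivity parameters take their true values. Every tree in the Rashomon set gives $X_1$ importance $1/8$. The true importance is smaller, and it tends to zero as the numbers of submodels and unobserved features grow.

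| Submodels | Unobserved features | Limiting UNIVERSE interval | True global SHAP |
|---|---|---|---|
| $K=2$ | one fair bit | $\{1/8\}$ | $11/96$ |
| $K\to\infty$ | $1$ | $\{1/8\}$ | $1/12$ |
| $K\to\infty$ | $m$ | $\{1/8\}$ | $1/(4m+8)$ |

*Table 1: A unanimous Rashomon set can be wrong about SHAP (Appendix B). For a fixed $K$, the observed distribution does not depend on $m$.*

In this work, we find how far the guarantee can be recovered. We give a corrected interval and construct examples showing that neither of its constants can be improved. We then determine the order of the correction at every small importance level. Finally, we identify the Shapley-type attribution rules that need no correction.

## 2 RELATED WORK

Our results draw on three lines of work.

**The Rashomon effect and unobserved confounding.** Fisher et al. (2019) bound model reliance over Rashomon sets, and Laberge et al. (2023) compare feature attributions over them. Donnelly et al. (2026), the closest work, add unobserved features. Their experiments use model reliance, which leaves $U$ fixed when an observed feature is permuted. Our counterexamples do not affect those experiments.

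**Guarantees for global Shapley values.** Bhattacharjee et al. (2025) show that, under dependence, a feature can have zero global SHAP and still affect the model. They recommend computing SHAP under the product of the marginals, and we adopt that version.

Karakulev and Singh (2026) study Shapley values of explained variance for $d$ possibly dependent features. They show that prediction error $\varepsilon$ changes these values by order $\varepsilon\min\{\sqrt d,\log(1/\varepsilon)\}$ in the worst case. The binomial fluctuations behind their $\sqrt d$ also produce our $\sqrt m$. In our problem, the analogous minimum is not the sharp rate. Neither paper compares a model with its conditional submodels.

**Riesz transforms.** The operator that arises here is a second-order discrete Riesz transform. Its connection to martingale transforms, with $L^q$ and logarithmic bounds, is known (Burkholder, 1984; Domelevo and Petermichl, 2014; Domelevo et al., 2017). The bound $e\sigma R$ in Theorem 3 applies that idea directly. Our finer bound tracks entropy after integrating out random sets of features, a device used by Samorodnitsky (2016). Our matching example uses geometrically separated scales, in the spirit of Bourgain (1983).

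## 3 METHODS

Let $X$ collect the observed features. Let $U=(U_1,\dots,U_m)$ collect the unobserved ones, with values in a finite product set $\mathcal U$. Write
$$g^*(x,u)=\mathbb E[Y\mid X=x,U=u]\in[0,1],\qquad f_u=g^*(\cdot,u),\qquad S^*=\{f_u:u\in\mathcal U\}.$$
We take $g^*$ to be defined on the whole product of the feature ranges.

As in UNIVERSE, $S^*$ lies in a finite model class $\mathcal F$, and each $f_u$ has expected loss at most $\epsilon_{unobs}$ on the observed distribution. The *population Rashomon set* consists of the models in $\mathcal F$ with loss at most $\epsilon_{unobs}$.

For a function $g$, let $\phi_j(g)$ be the SHAP value of the observed feature $j$ (Lundberg and Lee, 2017). Every input of $g$ is a player, and absent players are integrated out under their marginals. Global SHAP is $\Phi_j(g)=\|\phi_j(g)\|_1$, with the norm taken under the product of the marginals.

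For independent features, this definition agrees with both interventional and conditional SHAP. In that case, conditioning on $U$ leaves the law of $X$ unchanged, so UNIVERSE's drift parameter $\tau_j$ is zero.

The target is $\Phi_j(g^*)$, the value that a SHAP analysis would report had $U$ been recorded. The Rashomon set controls
$$\sigma_-=\min_u\Phi_j(f_u),\qquad \sigma_+=\max_u\Phi_j(f_u).$$

### 3.1 Connecting $S^*$ to $\Phi_j(g^*)$

Lemma 1 of Donnelly et al. replaces the local importance for $g^*$ at $(x,u)$ by that for $f_u$ at $x$. For SHAP, this step is valid if the target is redefined to exclude $U$ from the players. Otherwise, the relation is as follows.

**Proposition 1.** *Let $s(x,u)=\phi_j(f_u)(x)$. Then*
$$\phi_j(g^*)=\sum_{i\text{ observed}}\phi_i(s).$$

The true SHAP value is thus obtained by explaining the submodel SHAP values and keeping the credit given to observed features. This operation can shrink importance or amplify it. Define, with $0^0=1$,
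$$\Lambda_m=\sum_{b=0}^m\binom mb\Big(\frac bm\Big)^b\Big(1-\frac bm\Big)^{m-b}.$$
This is the Bernoulli normalizing sum of Shtarkov (1987). Its first values are $2$, $5/2$ and $26/9$, and Stirling's formula gives $\Lambda_m\sim\sqrt{\pi m/2}$.

**Theorem 1.** *For every joint distribution of $(X,U)$,*
$$\frac{\sigma_-}{2m+1}\le\Phi_j(g^*)\le\Lambda_m\sigma_+ .$$

The factors do not depend on the number of observed features or on the number of values that $U$ takes. An upper bound on $m$ suffices, because unused features do not change SHAP.

**Corollary 1.** *Suppose that the loss lies in $[0,1]$ and we observe $n$ i.i.d. samples. Let $\hat{\mathcal R}$ contain every model whose empirical loss is at most $\epsilon_{unobs}+\sqrt{\log(|\mathcal F|/\delta)/(2n)}$. Suppose that, with probability at least $1-\gamma$, estimates $\hat\Phi_j(f)$ are within $\alpha$ of $\Phi_j(f)$ for all $f\in S^*$. Then, with probability at least $1-\delta-\gamma$,*
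$$\Phi_j(g^*)\in\left[\frac{\min_{f\in\hat{\mathcal R}}\hat\Phi_j(f)-\alpha}{2m+1},\ \ \Lambda_m\Big(\max_{f\in\hat{\mathcal R}}\hat\Phi_j(f)+\alpha\Big)\right].$$

**This interval allows any dependence between observed and unobserved features.** A bound on the number of missing features replaces the drift assumption.

### 3.2 Lower Bounds for Rashomon Sets of Decision Trees

We prove sharpness in a setting where the Rashomon set recovers the submodels exactly.

**Definition 1.** A *tree instance at level $\sigma>0$* has the following properties.

1. All features are independent and uniform on finite sets, and $Y=g^*(X,U)\in\{0,1\}$.
2. For some $d$, the class $\mathcal F$ consists of all decision trees of depth at most $d$. Each node branches on the value of one observed feature.
3. Under 0-1 loss, with $\epsilon_{unobs}$ equal to the largest submodel loss, the population Rashomon set equals $S^*$ as a set of functions.
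4. Every model in this set has global SHAP exactly $\sigma$ for feature $j$.

On such an instance, the population UNIVERSE interval is $\{\sigma\}$.

**Theorem 2.** *For every $m\ge1$, over tree instances with $m$ unobserved features,*
$$\inf\frac{\Phi_j(g^*)}{\sigma}=\frac1{2m+1},\qquad \sup\frac{\Phi_j(g^*)}{\sigma}=\Lambda_m .$$

**Neither factor in Theorem 1 can be improved, for any $m$.** Nor can another method avoid their growth.

**Corollary 2.** *Every tree instance at level $\sigma$ has a twin with the same observed distribution, $\mathcal F$, $S^*$, $\epsilon_{unobs}$ and $m$, whose true importance lies in $[\sigma/3,2\sigma]$. At any sample size, an interval with coverage $1-\delta$ on both instances contains both true values with probability at least $1-2\delta$.*

### 3.3 The Correction at a Fixed Importance Level

Theorem 2 allows $\sigma$ to be arbitrarily small. An analyst has an estimate of $\sigma$, and can use it to reduce the upper correction. Define
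$$\omega(m,R)=\min\Big\{R,\ \sqrt{R\log(1+m/R)}\Big\}.$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all $m\ge1$ and $0<\sigma\le e^{-6}$, with $R=\log(1/\sigma)$.*

*(a) If $\sigma_+\le\sigma$, then $\Phi_j(g^*)\le C\sigma\,\omega(m,R)$. Also, $\Phi_j(g^*)\le e\sigma R$.*

*(b) Some tree instance at a level in $[\sigma/2,\sigma]$ has $\Phi_j(g^*)\ge c\sigma\,\omega(m,R)$.*

*(c) Some tree instance at a level in $[\sigma/2,\sigma]$ has $\Phi_j(g^*)\le\sigma/(m+1)$.*

The upper factor has three regimes. It has order $\sqrt m$ for $m\le R$, order $\sqrt{R\log(1+m/R)}$ for $R\le m\le e^R$, and order $R$ afterward. At $m\approx R^2$, for example, it has order $\sqrt{R\log R}$, well below $\min\{\sqrt m,R\}$.

The two endpoints therefore behave differently. **Small submodel importance implies small true importance, however many features are missing.** Large submodel importance gives no positive lower bound unless $m$ is bounded.

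## 4 FURTHER EXAMPLES

### 4.1 Other Attribution Rules

A *semivalue* draws $\rho$ from a probability measure $\xi$ on $[0,1]$, includes each other player independently with probability $\rho$, and averages the marginal contribution of $j$ (Dubey et al., 1981). Uniform $\xi$ gives SHAP. A point mass at $1/2$ gives the Banzhaf value, and a point mass at $1$ gives leave-one-out attribution. Define $\Phi_j^\xi$ and $\sigma^\xi_\pm$ as before.

**Theorem 4.** *The inequality $\Phi^\xi_j(g^*)\le\sigma^\xi_+$ holds on all instances if and only if $\xi$ is a point mass. The inequality $\Phi^\xi_j(g^*)\ge\sigma^\xi_-$ holds on all instances if and only if $\xi$ is the point mass at $1$. The counterexamples have independent features, $m=1$ and $\mathcal F=S^*$.*

**Leave-one-out is the only semivalue for which both uncorrected endpoints are valid.**

### 4.2 SHAP with a Dependent Background

Ordinary interventional SHAP draws the absent features from their joint law and averages over the data distribution. For this version, no multiplicative correction exists.

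**Proposition 2.** *For every $\zeta>0$, there is an instance with two observed bits of full support and one independent unobserved bit on which ordinary interventional SHAP has $\sigma_+\le\zeta$, $\tau_j=0$ and $\Phi_j(g^*)\ge1/12$.*

## 5 CONCLUSION

Rashomon sets bound the true global SHAP only after a correction that grows with the number of unobserved features. We determined this correction exactly as a function of $m$, and up to absolute constants as a function of $m$ and $\sigma$.

Our extremal trees are deep and use multiway splits, although the example in Table 1 needs only binary trees of depth two. The tree instances also have large $\epsilon_{unobs}$. Remark 1 shows that the same factors are necessary for arbitrarily small $\epsilon_{unobs}$ when $\mathcal F=S^*$. The best factors for trees of a fixed depth remain open.

## A NOTATION/DEFINITIONS

Expectations, norms and inner products refer to the product of the marginals unless stated otherwise. The letter $C$ denotes an absolute constant that may change between lines.

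| Notation | Definition |
|---|---|
| $O$, $H$ | The observed features other than $j$, and the unobserved features |
| $E_i$, $E_A$ | Integration over feature $i$, or over all features in $A$ |
| $D_i$, $L_A$ | $I-E_i$, and $\sum_{i\in A}D_i$ |
| $P^A_\rho$ | $\prod_{i\in A}(\rho I+(1-\rho)E_i)$ |
| $\beta_b(\rho)$ | $\binom mb\rho^b(1-\rho)^{m-b}$ |
| $\operatorname{Ent}w$ | $\mathbb E[w\log w]-\mathbb Ew\log\mathbb Ew$ |

These operators commute and are self-adjoint. For $\rho\in[0,1]$, $P^A_\rho$ is a contraction on every $L^q$.

Every bounded $g$ is the sum of its Hoeffding components $g_S=\prod_{i\in S}D_i\prod_{i\notin S}E_i\,g$. On $g_S$, the operator $L_A$ acts as $|S\cap A|$ and $P_\rho^A$ acts as $\rho^{|S\cap A|}$. The integral formula for Shapley values (Owen, 1972) gives
$$\phi_j(g)=\int_0^1P_\rho^{O\cup H}D_jg\,d\rho=\sum_{S\ni j}\frac{g_S}{|S|}=(I+L_O+L_H)^{-1}D_jg. \tag{1}$$
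Applying the same formula with $u$ fixed gives
$$s=\int_0^1P^O_\rho D_jg^*\,d\rho=(I+L_O)^{-1}D_jg^*. \tag{2}$$

## B MOTIVATIONAL EXAMPLE

Fix $K\ge2$. Let $X_1$ and $V_k,V'_k$, for $k\in\mathbb Z_K$, be independent uniform signs, all observed. Let $U_1,\dots,U_m$ be independent and uniform on $\mathbb Z_K$, and put $\kappa=\sum_iU_i$. Define $F_k=V_k$ when $X_1=1$ and $F_k=V'_k$ otherwise. Let $Y=(1+F_\kappa)/2$.

**The Rashomon set.** Code the outputs of trees as signs. A tree $F$ has loss $\frac12-\frac1{2K}\mathbb E[FG]$, where $G=\sum_kF_k$. Each submodel has $\mathbb E[F_kG]=1$. Refine any tree of depth at most two so that it has four leaves, each fixing two distinct features.

If the root is not $X_1$, each pair of sibling leaves has $\mathbb E[G\mid\text{leaf}]=0$ on one leaf and $\pm1$ on the other. Hence $\mathbb E[FG]\le1/2$.

If the root is $X_1$, the branch $X_1=1$ contributes $1/2$ when it outputs some $V_k$, and at most $0$ otherwise. The other branch behaves in the same way with $V'_l$.

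The Rashomon set therefore consists of the $K^2$ trees that output $V_k$ when $X_1=1$ and $V'_l$ otherwise. Every other tree has excess loss at least $1/(4K)$. On the $\{0,1\}$ scale, each member has SHAP value $X_1(V_k-V'_l)/8$, so its global SHAP is $1/8$.

**The true importance.** Put $Z_k=V_k-V'_k$ and $\bar Z=K^{-1}\sum_kZ_k$. Then $D_1g^*=X_1Z_\kappa/4$. The pair $(L_O,L_H)$ acts as $(1,0)$ on $\bar Z$ and as $(1,m)$ on $Z_\kappa-\bar Z$. By (1),
$$\phi_1(g^*)=X_1\,\frac{2Z_\kappa+m\bar Z}{8(m+2)}.$$
For $K=2$ and $m=1$, its mean absolute value is $\mathbb E|5Z_0+Z_1|/48=11/96$. Since $\mathbb E|Z_\kappa|=1$ and $\mathbb E|\bar Z|\le\sqrt{2/K}$, the limit as $K\to\infty$ is $1/(4m+8)$.

If the regularization penalty takes values in $[0,1/(4K))$ and the sampling corrections vanish, the empirical UNIVERSE interval converges in probability to $\{1/8\}$. Its coverage in these examples tends to zero.

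## C PROOFS

### C.1 The Corrected Interval

**Proof of Proposition 1.** Fix $S\ni j$, with $k=|S\cap O|$ and $l=|S\cap H|$. By (2), $s_S=g^*_S/(1+k)$. Each of the $1+k$ observed members of $S$ receives $s_S/(1+k+l)$ from this component. Their total is $g^*_S/|S|$, as in (1). Components without $j$ vanish on both sides. ∎

Equivalently, $\phi_j(g^*)=Ts$, where
$$T=(I+L_O)(I+L_O+L_H)^{-1}=I-\int_0^1\rho\,P^O_\rho\,\partial_\rho P^H_\rho\,d\rho. \tag{3}$$
The two expressions agree because both act as $1-l/(1+k+l)$ on each component.

**Proof of Theorem 1.** The norm $\|s\|_1$ is an average of the values $\Phi_j(f_u)$, so it lies in $[\sigma_-,\sigma_+]$.

For the lower bound, write $T^{-1}=I+L_H(I+L_O)^{-1}$. The operator $(I+L_O)^{-1}=\int_0^1P_\rho^O\,d\rho$ is an $L^1$ contraction, and $\|L_H\|_{1\to1}\le2m$. Thus $\|s\|_1\le(2m+1)\|Ts\|_1$.

For the upper bound, expand $P^H_\rho=\sum_{B\subseteq H}\rho^{|B|}(1-\rho)^{m-|B|}E_{H\setminus B}$. Since $\beta_b'(\rho)=\beta_b(\rho)(b-m\rho)/(\rho(1-\rho))$, Cauchy–Schwarz gives
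$$\|\partial_\rho P^H_\rho\|_{1\to1}\le v(\rho):=\sum_{b=0}^m|\beta'_b(\rho)|\le\sqrt{\frac m{\rho(1-\rho)}}. \tag{4}$$
The total variation of $\beta_b$ is $2\beta_b(b/m)$ for $0<b<m$, and $1$ for $b\in\{0,m\}$. Also $v(\rho)=v(1-\rho)$. Therefore
$$\int_0^1\rho\,v(\rho)\,d\rho=\frac12\int_0^1v(\rho)\,d\rho=\Lambda_m-1. \tag{5}$$
Equation (3) now gives $\|Ts\|_1\le\Lambda_m\|s\|_1$. ∎

Equations (4) and (5) also give $\Lambda_m\le1+\frac\pi2\sqrt m$.

**Proof of Corollary 1.** As in Corollary 1 of Donnelly et al., Hoeffding's inequality and a union bound give $S^*\subseteq\hat{\mathcal R}$ with probability at least $1-\delta$. Intersect this event with the estimation event and apply Theorem 1. ∎

### C.2 Building Tree Instances

The next lemma converts a function that $T$ shrinks or amplifies into a complete Rashomon set of trees.

A *seed* consists of:

- finitely many independent observed features $V$, each uniform on a finite set;
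- an independent $U$, uniform on $\mathbb Z_q^m$;
- a surjective homomorphism $\kappa:\mathbb Z_q^m\to\mathcal K$ onto a group of size $K$;
- a nonzero rational-valued function $t=t(V,\kappa(U))$.

The operator $T$ acts on $t$ with $O$ equal to the features of $V$. Put $h=(I+L_O)t$.

**Lemma 1 (Realizing a Seed).** *Let $a>0$ be rational, with $aK\|h\|_\infty\le1/4$. For every sufficiently small $\zeta>0$, there is a tree instance with $m$ unobserved features whose level is within $\zeta$ of $\frac a4\|t\|_1$ and whose true importance is within $\zeta$ of $\frac a4\|Tt\|_1$.*

**Proof.** *Step 1: construction.* Let $X_j=(\chi,\nu)$ be uniform on $\{\pm1\}\times\mathcal K$. For $k\in\mathcal K$, put
$$c_k=a\chi\,h(V,k-\nu),\qquad\text{so that}\qquad |c_k|\le\bar c:=\frac1{4K}.$$
Choose a positive integer $Q$ such that $Q(1+c_k)/2$ is always an integer. Let $d_0$ be the number of features in $(X_j,V)$. Take $\ell>d_0$ and set $d=\ell+d_0$.

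For each $k$, add two groups of independent observed features.

- *Block $k$* has $\ell$ features, each uniform on $\mathbb Z_Q\times\mathbb Z_2\times\mathbb Z_2$. Write their sum as $(W_k,e_k,e'_k)$, with $W_k\in\{0,\dots,Q-1\}$.
- *Pad $k$* has $d_0$ uniform signs. Write their product as $\Pi_k$.

Define
$$F_k=\begin{cases}(-1)^{e'_k}\,\Pi_k&\text{if }e_k=0,\\ 2\cdot\mathbf 1\{W_k<Q(1+c_k)/2\}-1&\text{if }e_k=1,\end{cases}\qquad g^*=\frac{1+F_{\kappa(U)}}2 .$$
A tree of depth $d$ computes $F_k$ by reading block $k$ and then either pad $k$ or $(X_j,V)$. One unread feature makes the block sum uniform, so
$$E_iF_k=c_k/2\quad\text{for every feature $i$ in block }k. \tag{6}$$

Shifting $\nu$, and renaming the blocks and pads by the same shift, preserves the distribution and permutes the $F_k$ transitively. All submodels therefore have the same loss and the same global SHAP.

*Step 2: the Rashomon set.* Let $F$ be a sign-valued tree of depth at most $d$. We may assume that no path repeats a feature. Its loss is $\frac12-\frac1{2K}\Gamma(F)$, where $\Gamma(F)=\sum_l\mathbb E[FF_l]$.

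Let $B_l$ be the event that the path of $F$ reads all of block $l$. These events are disjoint because $2\ell>d$. Applying (6) on the leaves outside $B_l$ gives
$$\mathbb E[FF_l]=\tfrac12\mathbb E[Fc_l]+\mathbb E\big[F(F_l-c_l/2)\mathbf 1_{B_l}\big]. \tag{7}$$

If the root of $F$ lies in a block or pad, let $k$ be its index. Otherwise choose any $k$. Fix $l\ne k$.

A path in $B_l$ spends one query on the root and $\ell$ on block $l$, so it misses a feature of pad $l$. If $e_l=0$ on that path, $F_l$ has conditional mean zero at the leaf. Moreover, $\mathbb P(B_l,\,e_l=1)=\mathbb P(B_l)/2$, because the last feature read from block $l$ makes $e_l$ uniform. The last term of (7) is therefore at most $\frac12(1+\bar c)\,\mathbb P(B_l)$.

Let $\Delta=\mathbb P(F\ne F_k)$. On leaves outside $B_k$, equation (6) bounds the conditional mean of $F_k$ by $\bar c/2$ in absolute value. Hence
$$\Delta\ge\tfrac12(1-\bar c/2)\,\mathbb P(B_k^c)\ge\tfrac12(1-\bar c/2)\sum_{l\ne k}\mathbb P(B_l).$$
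Equation (6) also gives $\mathbb E[F_kF_l]=\frac12\mathbb E[F_kc_l]$ for $l\neq k$. Since $\mathbb E[FF_k]=1-2\Delta$, we obtain
$$\Gamma(F)-\Gamma(F_k)\le\Big(-2+K\bar c+\frac{1+\bar c}{1-\bar c/2}\Big)\Delta\le\Big(-2+\frac14+\frac{10}7\Big)\Delta=-\frac9{28}\Delta .$$
So a tree with loss at most $\epsilon_{unobs}$ equals some $F_k$. The Rashomon set is exactly $S^*$.

*Step 3: SHAP values.* Put $g^\circ=\frac12+\frac14c_{\kappa(U)}$. By (6), $E_Ag^*=E_Ag^\circ$ whenever $A$ meets every block.

The operators $P_\rho$ in (1) and (2) average $E_A$ over a random set $A$ that misses some block with probability at most $K\rho^\ell$. Also $|D_j(g^*-g^\circ)|\le2$. Replacing $g^*$ by $g^\circ$ therefore changes both the true and the submodel SHAP values by at most $2K/(\ell+1)$ at every point.

Now $D_jg^\circ=\frac a4\chi\,h(V,\kappa(U)-\nu)$. By (2), the submodels of $g^\circ$ have SHAP values $\frac a4\chi\,t(V,\kappa(u)-\nu)$. Since $\nu$ is uniform, each has norm $\frac a4\|t\|_1$.

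For fixed $\nu$, the function $t(V,\kappa(U)-\nu)$ is a translate of $t$ in $U$, and $T$ commutes with translations. Hence $\Phi_j(g^\circ)=\frac a4\|Tt\|_1$. Taking $\ell$ large completes the proof. ∎

**Remark 1.** Add one more block of $\ell$ features uniform on $\mathbb Z_M$, and multiply $g^*$ by the indicator that their sum is zero. This divides every submodel loss by $M$. Step 3 applies with $g^\circ/M$ and $K+1$ blocks, so the limiting ratio is unchanged. With $\mathcal F=S^*$, the ratios of Theorem 2 are thus approached for arbitrarily small $\epsilon_{unobs}$.

### C.3 The Exact Factors

**Proof of Theorem 2.** By Theorem 1 and Lemma 1, it suffices to find seeds for which $\|Tt\|_1/\|t\|_1$ approaches each constant. In both cases, $\kappa$ is the identity.

*The infimum.* Use no features $V$. Let $\delta_0=q^m\mathbf 1\{U=0\}$ and $t=(I+L_H)\delta_0$. Then $Tt=\delta_0$, which has norm $1$. The function $t$ has mass $1+m(1-1/q)$ at $0$. It is nonpositive elsewhere, with total mass $-m(1-1/q)$. Thus $\|t\|_1=1+2m(1-1/q)$, which tends to $2m+1$ as $q\to\infty$.

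*The supremum.* Let $V$ consist of $r$ signs. Let $t$ be the density of the point mass at $V=(1,\dots,1)$, $U=0$, so that $\|t\|_1=1$.

Under the density $P^O_\rho P^H_{\rho'}t$, all features are independent. The signs have mean $\rho$. The number $N$ of zero coordinates of $U$ is binomial with success probability $\rho'+(1-\rho')/q$.

Let $\bar V$ be the average of the signs. Define $G(V,N)=1$ if $V=(1,\dots,1)$, and $G(V,N)=-\operatorname{sign}(N-m\bar V)$ otherwise. By (3),
$$\|Tt\|_1\ge\langle Tt,G\rangle=1-\Big(1-\frac1q\Big)\int_0^1\rho\sum_b\beta_b'\Big(\rho+\frac{1-\rho}q\Big)\,\mathbb E_\rho[G(V,b)]\,d\rho ,$$
where $\mathbb E_\rho$ refers to independent signs of mean $\rho$.

For almost every $\rho$, the law of large numbers gives $\mathbb E_\rho[G(V,b)]\to-\operatorname{sign}(b-m\rho)$ as $r\to\infty$. The sign of $\beta'_b(\rho)$ is that of $b-m\rho$. Let $r\to\infty$ and then $q\to\infty$. By dominated convergence and (5), the right side tends to $1+\int_0^1\rho\,v(\rho)\,d\rho=\Lambda_m$. ∎

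**Proof of Corollary 2.** Treat the whole vector $U$ as one feature, and add $m-1$ unused unobserved features. The observed distribution and the submodels are unchanged. Theorem 1 with $m=1$ places the new true importance in $[\sigma/3,2\sigma]$. The interval has the same law on both instances, so a union bound finishes the proof. ∎

### C.4 The Upper Bound at a Fixed Level

We use three published results.

- **Martingale transforms** (Burkholder, 1984). For martingale differences $d_i$, constants $|a_i|\le1$ and $1<q\le2$, we have $\|\sum a_id_i\|_q\le(q-1)^{-1}\|\sum d_i\|_q$.
- **Analyticity** (Liskevich and Perelmuter, 1995). For $1<q<\infty$, a symmetric Markov semigroup $e^{-zL}$ extends analytically to contractions on complex $L^q$ in the sector $|\arg z|<\arccos|1-2/q|$.
- **Sub-Gaussian moments** (Vershynin, 2018, Proposition 2.5.2). If $\mathbb EZ=0$ and $\|Z\|_q\le3\sqrt q$ for all $q\ge2$, then $\mathbb Ee^{\lambda Z}\le e^{C\lambda^2}$ for all real $\lambda$.

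Write $\dot P^A$ for $\partial_\rho P^A_\rho$ at $\rho=1/2$.

**Lemma 2 (One Scale).** *For every set $A$ of features and every bounded $w\ge0$,*
$$\|\dot P^Aw\|_1\le C\sqrt{\mathbb Ew\,\big(\operatorname{Ent}w-\operatorname{Ent}E_Aw\big)}.$$

**Proof.** First suppose that $A$ contains all features and $\mathbb Ew=1$. We have $\dot P^A=2L_Ae^{-z_0L_A}$ with $z_0=\log2$.

For $q\ge2$, the sector of analyticity contains the open disc about $z_0$ of radius $2z_0\sqrt{q-1}/q\ge z_0\sqrt{2/q}$. Cauchy's estimate gives $\|\dot P^A\|_{q\to q}\le\sqrt{2q}/z_0\le3\sqrt q$.

Let $Z=\dot P^A\operatorname{sign}(\dot P^Aw)$. It has mean zero and $\|Z\|_q\le3\sqrt q$. For $\lambda>0$, the variational formula for entropy gives
$$\lambda\|\dot P^Aw\|_1=\lambda\,\mathbb E[wZ]\le\operatorname{Ent}w+\log\mathbb Ee^{\lambda Z}\le\operatorname{Ent}w+C\lambda^2.$$
Optimizing over $\lambda$ and rescaling $w$ proves this case.

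For general $A$, apply it with the features outside $A$ fixed. Then average and use Cauchy–Schwarz. The conditional entropies average to $\operatorname{Ent}w-\operatorname{Ent}E_Aw$. ∎

**Proof of Theorem 3(a).** We have $|s|\le1$ and $\|s\|_1\le\sigma$.

Reveal the features in any fixed order. The marginal contributions to $s$ are martingale differences. By Proposition 1, $Ts$ is the average over orders of the sum of those differences that belong to observed features. With $q=1+1/R$, Burkholder's inequality gives
$$\|Ts\|_1\le R\|s\|_q\le R\,\sigma^{R/(R+1)}\le e\sigma R.$$

It remains to prove $\|Ts\|_1\le C\sigma\sqrt{R\log(1+m/R)}$. For $m<R$, this follows from $\Lambda_m\le C\sqrt m$ and $R\log(1+m/R)\ge m\log2$.

Suppose that $m\ge R$. Let $w$ be the positive or the negative part of $s$. Then $0\le w\le1$ and $\mathbb Ew\le\sigma$, so $\operatorname{Ent}w\le\sigma R$. By (3), it suffices to bound
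$$\int_0^1\rho\,\|\partial_\rho P^H_\rho w\|_1\,d\rho .$$
Put $\theta=1-\rho$ and $\theta_0=R/(2m)\le1/2$. We split the integral into three ranges.

*The range $\theta\le\theta_0$.* By (4), the contribution is at most $\sigma\int_0^{\theta_0}\sqrt{m/\theta}\,d\theta=\sigma\sqrt{2R}$.

*The range $\theta\ge1/2$.* Here $\rho\,\partial_\rho P^H_\rho=\frac12P^H_{2\rho}\dot P^H$. Lemma 2 bounds the contribution by $C\sigma\sqrt R$.

*The range $\theta_0\le\theta\le1/2$.* Give the unobserved features independent uniform labels in $[0,1]$. Let $A(y)$ be the set with labels at most $y$, and define
$$\eta(y)=\mathbb E_{\rm labels}\operatorname{Ent}(E_{A(y)}w).$$
By Jensen's inequality, $\eta$ is nonincreasing and takes values in $[0,\sigma R]$.

Let $B=A(3\theta/2)\setminus A(\theta/2)$. For $\theta'$ near $\theta$,
$$P^H_{1-\theta'}=\mathbb E_{\rm labels}\big[P^B_{3/2-\theta'/\theta}\,E_{A(\theta/2)}\big],$$
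because each side integrates out every unobserved feature independently with probability $\theta'$. Differentiate at $\theta'=\theta$, then apply Lemma 2 and Jensen's inequality:
$$\|\partial_\rho P^H_\rho w\|_1\le\frac C\theta\sqrt{\sigma\big(\eta(\theta/2)-\eta(3\theta/2)\big)}.$$
The entropy differences telescope across scales:
$$\int_{\theta_0}^{1/2}\big(\eta(\theta/2)-\eta(3\theta/2)\big)\frac{d\theta}\theta\le\int_{\theta_0/2}^{3\theta_0/2}\eta(y)\frac{dy}y\le\sigma R\log3 .$$
Since $\int_{\theta_0}^{1/2}d\theta/\theta=\log(m/R)$, Cauchy–Schwarz bounds this range by $C\sigma\sqrt{R\log(m/R)}$.

Adding the three contributions and the term $\|s\|_1\le\sigma$ gives the claim. ∎

### C.5 The Lower Bound at a Fixed Level

**Lemma 3 (Many Scales).** *Let $r,J\ge1$ be integers with $r(2^J-1)\le m$. There is a seed with*
$$\|t\|_1=1,\qquad K\|h\|_\infty\le16^{rJ},\qquad\|Tt\|_1\ge\frac{J\sqrt r}{128}.$$

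**Proof.** All features of the seed are binary, written as signs. At each scale $i=1,\dots,J$, take $r$ observed groups and $r$ unobserved groups, each with $n_i=2^{i-1}$ signs. All groups are disjoint, and any remaining unobserved features are unused. Call the product of the signs in a group its *parity*.

Let $\kappa$ list the $rJ$ unobserved parities, so that $K=2^{rJ}$. Let $t$ be $4^{rJ}$ times the indicator that all $2rJ$ parities equal $1$. Then $\|t\|_1=1$. Since $t\ge0$, each $D_it$ is bounded in absolute value by $\|t\|_\infty$. Hence
$$\|h\|_\infty\le\big(1+r(2^J-1)\big)4^{rJ}\le8^{rJ}.$$

At each scale, designate one observed parity as the *selector*. Let $N_i$ count the positive values among the other $r-1$ observed parities. Let $N'_i$ count the positive values among the $r$ unobserved parities. Let $i^*$ be the first scale whose selector is negative, and define
$$G=\mathbf 1\{i^*\text{ exists and }N'_{i^*}\le N_{i^*}\}.$$
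Then $\langle t,G\rangle=0$.

Under the density $P^O_\rho P^H_\rho t$, the parities are independent, and those at scale $i$ have mean $z=\rho^{n_i}$. Put $\vartheta=(1+z)/2$. Let $\pi(\vartheta)$ be the probability that two independent $\operatorname{Bin}(r-1,\vartheta)$ variables are equal. We use the identity
$$\frac d{d\vartheta}\mathbb P\big(\operatorname{Bin}(r,\vartheta)\le b\big)=-r\,\mathbb P\big(\operatorname{Bin}(r-1,\vartheta)=b\big).$$
Equation (3) differentiates only the law of the unobserved features, so
$$\langle Tt,G\rangle=\sum_{i=1}^J\int_0^1\rho\;\mathbb P_\rho(i^*=i)\;r\,\pi(\vartheta)\;\frac{n_i\rho^{n_i-1}}2\,d\rho .$$

By Chebyshev's inequality, the binomial puts mass at least $3/4$ on at most $3\sqrt r$ integers. Cauchy–Schwarz gives $\pi(\vartheta)\ge3/(16\sqrt r)$. Also,
$$\rho\,\mathbb P_\rho(i^*=i)=\rho\,\frac{1-z}2\prod_{l<i}\frac{1+\rho^{n_l}}2\ge\frac{z(1-z)}2,$$
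because $(1+y)/2\ge y$ on $[0,1]$ and $1+\sum_{l<i}n_l=n_i$.

After changing variables to $z$, each scale contributes at least
$$\frac{3\sqrt r}{64}\int_0^1z(1-z)\,dz=\frac{\sqrt r}{128}.$$
Since $0\le G\le1$, summing over scales proves the lemma. ∎

**Proof of Theorem 3(b).** Put $R'=R/6\ge1$ and $\omega=\omega(m,R)$.

If $m\le R'$, take $J=1$ and $r=m$. Then $J\sqrt r=\sqrt m\ge\omega$. Otherwise, take
$$J=\big\lfloor\min\{R',\log_2(1+m/R')\}\big\rfloor,\qquad r=\lfloor R'/J\rfloor .$$
Both are at least $1$, and $r(2^J-1)\le m$. Moreover,
$$J^2r\ge\frac{R'}4\min\{R',\log_2(1+m/R')\}\ge\frac{\omega^2}{144}.$$

In both cases, $rJ\le R'$ and $J\sqrt r\ge\omega/12$. Choose a rational $a$ with $a/4\in(\sigma/2,\sigma)$. Since $\sigma=e^{-6R'}\le16^{-2R'}\le16^{-rJ-1}$, the seed of Lemma 3 satisfies $aK\|h\|_\infty\le1/4$.

For small $\zeta$, Lemma 1 gives a tree instance at a level in $[\sigma/2,\sigma]$ whose true importance is at least $\sigma\omega/3072$. ∎

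**Proof of Theorem 3(c).** Use no features $V$, and let $t$ be the product of $m$ unobserved signs. Then $K=2$, $h=t$ and $Tt=t/(m+1)$. Apply Lemma 1 with rational $a/4\in(\sigma/2,\sigma)$ and small $\zeta$. ∎

### C.6 Further Examples

**Proof of Theorem 4.** The semivalue of $g$ is $\int P_\rho^{O\cup H}D_jg\,d\xi(\rho)$. Write $M_k=\int\rho^k\,d\xi(\rho)$. A component containing $j$ and $k$ other features is multiplied by $M_k$.

If $\xi$ is a point mass at $\rho$, the true attribution is $P^H_\rho$ applied to the submodel attribution. This operator is an $L^1$ contraction, and it is the identity at $\rho=1$. Both sufficiency claims follow.

If $\xi$ is not the point mass at $1$, take $g^*=(1+X_jU)/2$ on independent uniform signs. Both submodels have importance $1/2$, while the true importance is $M_1/2<1/2$.

If $\xi$ is not a point mass, then $M_1>0$ and $\lambda:=M_2/M_1\in(M_1,1]$. Let $V$ be a uniform sign, $U$ uniform on $\mathbb Z_q$, and $X_j=(\chi,\nu)$ uniform on $\{\pm1\}\times\mathbb Z_q$, all independent. Put $\delta_0=q\,\mathbf 1\{U=\nu\}$. For small $a>0$, let $Y$ be Bernoulli with mean
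$$g^*=\tfrac12+a\chi\,(1+V/M_1)\,\delta_0 .$$
Every submodel has attribution $a\chi(1+V)\delta_0$, of norm $a$. The true attribution is
$$a\chi\,\big[\,1+V+(M_1+\lambda V)(\delta_0-1)\,\big].$$
As $q\to\infty$, the event $U=\nu$ contributes $a\,\mathbb E|M_1+\lambda V|=a\lambda$ to its norm. The complement contributes $a\,\mathbb E|1-M_1+(1-\lambda)V|=a(1-M_1)$. The sum exceeds $a$. ∎

**Proof of Proposition 2.** Let $X_1,X_2$ be uniform signs with correlation $\varrho\in[0,1)$. Let $U$ be an independent uniform sign, so that $\tau_1=0$. Set $Y=(1+UX_1X_2)/2$. Expectations in this proof use the joint law.

For the function $ux_1x_2$ with $u$ fixed, the coalitions $\varnothing,\{1\},\{2\},\{1,2\}$ have values $u\varrho,\,0,\,0,\,ux_1x_2$. Hence
$$\phi_1(f_u)=\frac{u(x_1x_2-\varrho)}4,\qquad\Phi_1(f_u)=\frac{1-\varrho^2}4 .$$

When $U$ is a player, coalitions without it have value zero for this function. The coalitions $\{U\}$ and $\{2,U\}$ have Shapley weights $1/6$ and $1/3$. Hence
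$$\phi_1(g^*)=\frac{u(2x_1x_2-\varrho)}{12},\qquad\Phi_1(g^*)=\frac{2-\varrho^2}{12}\ge\frac1{12}.$$
Taking $\varrho$ close to $1$ completes the proof. ∎
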